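\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}
\begin{center}{\Large\bf
Typical equivalence classes of the one-dimensional Cutting Stock Problem
and the weights of almost all threshold functions}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}:
The instances of the one-dimensional cutting stock problem with $n$ pieces fall into finitely many
classes, according to their sets of proper patterns. Essentially, these classes are the threshold functions
of $n$ variables up to symmetry. Some threshold functions need integer weights of size
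$n^{(1/2+o(1))n}$. We prove that this is exceptional: for all but a vanishing proportion of them, the least
total integer weight lies between $2^{n-2}$ and $n^{18}2^n$. Consequently, the smallest integer stock
length of almost every class is $2^{n+O(\log n)}$. The main step bounds the number of vertices of the cube
that are exponentially close to a hyperplane spanned by random vertices. We also show that there are
$(2+o(1))2^{n^2-n}/(n!)^2$ classes, that asymptotically half of them need two rolls and half need three, and
that the proportion of classes without the proper integer round-up property is $e^{-\Theta(n)}$.

\section{Introduction}

An instance of the one-dimensional cutting stock problem (1CSP) has the integer round-up property (IRUP) of
Baum and Trotter \cite{BT} if its optimal value exceeds the relaxation of Gilmore and Gomory \cite{GG} by less
than $1$. Marcotte \cite{Mar} found an instance without this property, and the gap is now known to be
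unbounded \cite{OAI,Rip}. In their search for the smallest counterexamples, Kartak, Ripatti, Scheithauer and Kurz
\cite{KRSK} divided the instances with $n$ pieces into finitely many equivalence classes and related these to
weighted simple games. They counted the classes for $n\le 9$, sorted them by optimal value for $n=8$, and listed
extremal classes with their smallest integer lengths. We determine how these quantities behave for a uniformly
chosen class when $n$ is large.

The size of the integers is the difficult part. In the language of threshold functions its worst case is well
understood. Weights of size $n^{(1/2+o(1))n}$ always suffice \cite{Mur}, and such a bound is the Big-M constant
in \cite{KRSK}. H{\aa}stad \cite{Has} showed that weights of this size can be necessary when $n$ is a power of two,
and Alon and Vu \cite{AV} did so for all $n$. For a typical function, a classical counting argument
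\cite{Mur} gives a lower bound $2^{\Omega(n)}$. We are not aware of an earlier upper bound of the form
$2^{O(n)}$ for almost all functions. Our main result, Theorem~\ref{thm_weights}, is that counting gives the truth up
to a polynomial factor: the least total integer weight of almost every threshold function is between $2^{n-2}$ and
$n^{18}2^n$. So a typical function needs $n+O(\log n)$ bits per weight, against $(\frac12+o(1))n\log_2n$ in the
worst case.

The closest earlier work concerns the number $T_n$ of threshold functions. Zuev \cite{Zue} obtained
$\log_2T_n\sim n^2$ from a theorem of Odlyzko \cite{Odl} on the vertices of the cube that lie in the span of random
vertices. Kahn, Koml\'os and Szemer\'edi \cite{KKS} sharpened both results. The formula
$T_n\sim2\binom{2^n-1}{n}$, claimed by Irmatov \cite{Irm}, was recently proved by Xie \cite{Xie}. For counting, only
exact linear dependencies between vertices matter. Large weights, however, come from dependencies that hold almost
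exactly, and we have to control these at the scale $2^{-n}$. This is beyond the reach of Tikhomirov's estimate
\cite{Tik} for the least singular value, whose error term is $(\frac12+\varepsilon)^n$. We bridge the remaining
scales by incidence geometry. Our argument does not use \cite{Xie} and yields the formula for $T_n$ again.

For the 1CSP we deduce the asymptotic number of classes, and that almost every class has smallest integer stock
length between $2^{n-4}$ and $n^{18}2^n$ (Theorem~\ref{thm_classes}). All but an exponentially small proportion of
the classes have optimal value $2$ or $3$, in asymptotically equal shares, and consist of IRUP instances only
(Theorem~\ref{thm_gap}). The shares computed in \cite{KRSK} for $n=8$ are $50.5\%$ and $47.3\%$.

Section~\ref{sec_notation} contains the notation and the quoted results. Section~\ref{sec_relation} translates
classes into chambers of a hyperplane arrangement. The estimate for vertices near a random hyperplane is proved in
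Section~\ref{sec_near} and applied to the weights in Section~\ref{sec_weights}. We return to the 1CSP in
Section~\ref{sec_bounds} and close with open questions in Section~\ref{sec_conclusion}.

\section{Basic notation}
\label{sec_notation}

As in \cite{KRSK}, an instance $E=(n,L,l)$ consists of a stock length $L$ and $n$ pieces of lengths
$0<l_1\le\dots\le l_n\le L$. We put $S=\sum_il_i$. The set of \textit{proper patterns} is
$P^p(E)=\{a\in\{0,1\}^n: l^{\top}a\le L\}$. Let $z_D(E)$ be the least number of rolls from which all pieces can
be cut. Let $z_C^p(E)$ be the value of the linear relaxation over the proper patterns, and $z_C^f(E)$ its value
over all non-negative integer patterns. Then $z_D\ge z_C^p\ge z_C^f\ge S/L$. The instance has \textit{IRUP} if
$z_D-z_C^f<1$, and \textit{proper IRUP} if its \textit{proper gap} $\Delta_p=z_D-z_C^p$ is less than $1$.

Instances with the same set $P^p(E)$ form a \textit{class}, and $\PP_n^p$ is the set of classes. The values
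$z_D$, $z_C^p$ and $\Delta_p$ depend on the class only. By $L_{\min}(P)$ we denote the smallest stock length of an
instance in the class $P$ for which $L$ and all $l_i$ are integers.

Throughout, $n$ is large, $c$ and $C$ are positive absolute constants that may change from line to line, and
$$
  d=n+1,\qquad N=2^n,\qquad M=2^d,\qquad B=\binom Nn .
$$
The $M$ elements of $\{-1,1\}^d$ are called \textit{vertices}. We write $|x|$ for the Euclidean norm and
$\hat x=x/|x|$. An event holds \textit{whp} if its probability tends to $1$.

Let $\xi_1,\dots,\xi_d$ be independent uniform vertices, regarded as the rows of a matrix with least singular value
$\sigma$. Put $H_j=\lin(\xi_1,\dots,\xi_{d-j})$ and let $v$ be a unit normal of $H_1$. We use three known estimates.
\begin{itemize}
\item[(R1)] For $1\le j\le4$ and $\varepsilon>0$ we have
  $\Pr(\dist(\xi_d,H_j)\le\varepsilon)\le C\varepsilon^j+e^{-cd}$, see \cite[Theorem 4.1]{RV2}.
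\item[(R2)] For $\varepsilon\ge M^{-0.99}$ we have $\Pr(\sigma\le\varepsilon)\le C\sqrt d\,\varepsilon$, see
  \cite[Theorem A]{Tik}.
\item[(R3)] With probability at least $1-e^{-cd}$ we have $\Vert v\Vert_1\ge c\sqrt d$. This is the incompressibility
  of the random normal, see \cite[Section 3]{RV1}.
\end{itemize}
Each row has distance at least $\sigma$ from the span of the other rows. Hence the bound in (R2) also holds for
$\dist(\xi_d,H_j)$. Moreover, whp $\sigma\ge1/d$. Linear dependence among the rows has probability at most $e^{-cd}$,
and we discard this event whenever a construction needs independent rows.

\section{Relation of equivalence classes to threshold functions}
\label{sec_relation}

The $N$ hyperplanes orthogonal to the vertices divide $\R^d$ into open cones, called \textit{chambers}. A vector
$w=(w_0,\dots,w_n)$ in a chamber represents the \textit{threshold function}
$$
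  x\mapsto\operatorname{sign}(w_0-w_1x_1-\dots-w_nx_n),\qquad x\in\{-1,1\}^n .
$$
Two vectors represent the same function iff they lie in the same chamber, so there are $T_n$ chambers. The
\textit{weight} of a threshold function is the least value of $\Vert w\Vert_1$ over the integer vectors in its chamber.

By Schl\"afli's bound, $N$ hyperplanes through the origin of $\R^k$ create at most $2\sum_{i<k}\binom{N-1}{i}$
regions. Therefore
\begin{equation}
  T_n\le(2+o(1))B,
  \label{eq_upper}
\end{equation}
and
\begin{equation}
  \text{a subspace of codimension $k$ meets at most $4(2n/N)^kB$ chambers.}
  \label{eq_subspace}
\end{equation}

To an instance $E$ we assign the chamber of $(2L-S+\varepsilon,l_1,\dots,l_n)$ for small $\varepsilon>0$. Its function
is positive at $x=2a-\mathbf 1$ iff $a\in P^p(E)$. So the chamber depends on the class only, and it determines the class.
Conversely, a vector $w$ in a chamber with $0<w_1\le\dots\le w_n$ comes from
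\begin{equation}
  l=(w_1,\dots,w_n),\qquad L=(S+w_0)/2,
  \label{eq_instance}
\end{equation}
which is an instance provided that $l_n\le L$.

Let $W$ be the group of the $2^nn!$ signed permutations of $w_1,\dots,w_n$. It acts on the chambers. We call an orbit
\textit{full} if it has $|W|$ elements.

\begin{lemma}
  \label{lemma_orbits}
  Different classes lie in different orbits. The number of orbits that are not full is $O(n^5/N)\cdot B/|W|$.
\end{lemma}
\begin{proof}
  For a class $P$ put $\chi_i=\#\{a\in P:a_i=0\}-\#\{a\in P:a_i=1\}$. Then $0\le\chi_1\le\dots\le\chi_n$. The group $W$
  only permutes these numbers and changes their signs. Hence two classes in one orbit have the same $|P|$ and the same
  $\chi_i$. By Chow's theorem \cite{Cho}, these numbers determine a threshold function.

  A chamber fixed by $\gamma\in W$ contains a vector fixed by $\gamma$, by averaging. If the fixed space of $\gamma$ has
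  codimension $k$, then $\gamma$ moves at most $2k$ coordinates, so there are at most $(2n)^{4k}$ such elements.
  By Burnside's lemma and (\ref{eq_subspace}), the number of orbits exceeds $T_n/|W|$ by at most
  $$
    \frac1{|W|}\sum_{k\ge1}(2n)^{4k}\cdot4(2n/N)^kB=O(n^5/N)\cdot B/|W| .
  $$
  Every orbit that is not full contributes at least $\frac12$ to this excess.
\end{proof}

\section{Vertices near a random hyperplane}
\label{sec_near}

We first show that a vertex close to $H_1$, other than the rows and their negatives, needs almost all rows for its
representation. The proof is Odlyzko's argument \cite{Odl}, adapted to approximate dependencies.

\begin{lemma}
  \label{lemma_support}
  Fix $\theta>0$. Whp the following holds for every set $I$ of at most $(1-\theta)d$ indices: the only vertices within
  distance $d^{-3}$ of $\lin(\xi_i:i\in I)$ are the $\pm\xi_i$ with $i\in I$.
\end{lemma}
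\begin{proof}
  Choose a constant $k$ with $(2/\sqrt k)^{\theta}\le1/16$. Let $x$ be a vertex within distance $d^{-3}$ of the span.
  In the matrix with rows $\xi_i$, $i\in I$, choose a set $J$ of $|I|$ columns whose determinant has maximal absolute
  value. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Let $\alpha$ solve
  $\sum_{i\in I}\alpha_i\xi_{ij}=x_j$ for $j\in J$. On $J$, the vector $\sum_i\alpha_i\xi_i$ differs from the orthogonal
  projection of $x$ onto the span by at most $d^{-3}$ per coordinate. Hence
  \begin{equation}
    \Big|\sum_{i\in I}\alpha_i\xi_{ij}-x_j\Big|\le(|I|+1)d^{-3}\le d^{-2}\qquad\text{for all }j.
    \label{eq_columns}
  \end{equation}

  Suppose that at least $k$ of the $|\alpha_i|$ exceed $d^{-2}$. There are at most $8^d$ choices for $I$, $J$ and
  $(x_j)_{j\in J}$. For each choice, $\alpha$ is determined by the columns in $J$. By the Littlewood--Offord inequality
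  of Erd\H{o}s \cite{Erd}, each of the at least $\theta d$ other columns satisfies (\ref{eq_columns}) for some $x_j=\pm1$
  with probability at most $2/\sqrt k$, independently. So this case has probability at most $8^d16^{-d}$.

  Otherwise replace all coefficients with $|\alpha_i|\le d^{-2}$ by zero. Fewer than $k$ coefficients remain, and
  (\ref{eq_columns}) holds with $2/d$ on the right. Whp any $k$ rows show all $2^k$ sign patterns in their columns.
  Then $|\sum_i\pm\alpha_i|=1+O(1/d)$ for every choice of signs. Taking the maximum and the mean square over the signs,
  we see that $\Vert\alpha\Vert_1$ and $|\alpha|$ are both $1+O(1/d)$. So one $|\alpha_i|$ is $1+O(1/d)$, the others sum
  to $O(1/d)$, and $x=\pm\xi_i$.
\end{proof}

For non-zero vectors $x,a$ let $\angle(x,a)$ denote the \textit{sine} of their angle. This is a metric on the lines
through the origin. Let $\angle_b(x,a)$ be the same quantity after projecting $x$ and $a$ orthogonally along $b$.
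For $x,a\notin\R b$ we have
\begin{equation}
  \dist(\hat x,\lin(a,b))=\angle(x,b)\cdot\angle_b(x,a).
  \label{eq_sine}
\end{equation}

The next lemma says that the vertices do not form clusters when projected to three dimensions. Its proof uses the
observation, familiar from the Szemer\'edi--Trotter theorem \cite{ST}, that a line with many points contains many close
pairs.

\begin{lemma}
  \label{lemma_cluster}
  Let $x'$ denote the projection of $x$ onto $H_3^{\perp}$. Whp at most $d^{0.05}$ vertices $x\notin H_3$ satisfy
  $\angle(x',\xi_{d-2}')\le M^{-0.9}$.
\end{lemma}
\begin{proof}
  Put $p=\xi_{d-2}$ and $q=\xi_{d-3}$. In this proof, $\hat x$, $\angle$, $\angle_p$, $\angle_q$ and $\lin(p,q)$ refer to
  the projections onto the four-dimensional space $H_4^\perp$. Define
  \begin{align*}
    U(\delta)&=\#\{x\notin H_4:\dist(\hat x,\lin(p,q))\le\delta\},\\
    A_q(\delta)&=\#\{x\notin H_4+\R q:\angle_q(x,p)\le\delta\},
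  \end{align*}
  and define $A_p$ by exchanging $p$ and $q$. We have to bound $A_q(M^{-0.9})$. By (\ref{eq_sine}), $A_q(\delta)\le U(\delta)$.

  Let $s_0=e^{-c_0d}$ for a sufficiently small constant $c_0\le0.1$. For an independent uniform vertex $x$ we have
  \begin{equation}
    \Pr(\angle(x,p)\le s)\le Cs^{2.9}\qquad(s_0\le s\le\tfrac12).
    \label{eq_pairs}
  \end{equation}
  Indeed, by Hoeffding's inequality the projection of $x$ is longer than $5\log(1/s)$ with probability $O(s^3)$.
  Otherwise $\angle(x,p)\le s$ implies $\dist(x,H_4+\R p)\le5s\log(1/s)$, and (R1) applies with $j=3$.

  Fix a small constant $\rho>0$.

  \smallskip
  \textit{Claim.} Let $M^{-0.9}\le\delta\le M^{-0.4}$. With probability $1-O(\rho^{0.1})-o(1)$, uniformly in $\delta$,
  either $U(\delta)<\rho^{-2}$, or there is a power of two $s\in[s_0,4\rho]$ with
  \begin{equation}
    U(\delta s^{-1.1})\ge s^{-1.7}U(\delta).
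    \label{eq_growth}
  \end{equation}

  Put $\delta_1=\delta\rho^{-0.05}$. By (\ref{eq_pairs}) we may assume $\angle(p,q)\ge2\rho^{0.05}$. Then every
  $x\notin H_4$ has $\angle(x,p)\ge\rho^{0.05}$ or $\angle(x,q)\ge\rho^{0.05}$, and (\ref{eq_sine}) gives
  $U(\delta)\le A_p(\delta_1)+A_q(\delta_1)$. By symmetry it suffices to treat the case
  $A:=A_q(\delta_1)\ge U(\delta)/2\ge\rho^{-2}/2$. We proceed in three steps.

  \smallskip
  (i) \textit{Many of these $A$ vertices are close to $p$.} Condition on $H_4$ and $q$. For $x\notin H_4+\R q$ write
  $\hat x=\hat q\cos\varphi+y\sin\varphi$, where $0<\varphi<\pi$ and $y$ lies on the two-dimensional unit sphere
  orthogonal to $\hat q$. Divide this sphere into cells of diameter at most $\delta_1$, such that every cap of radius
  $2\delta_1$ meets $O(1)$ cells. Divide $(0,\pi)$ into at most $4/\rho$ intervals of length at most $\rho$. Call two
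  vertices \textit{mates} if they have the same cell and the same interval. A mate $x$ of $p$ is counted by $A$ and
  satisfies $\angle(x,p)\le2\rho$.

  For a cell $Y$ let $m_Y$ be the number of vertices for which $y$ or $-y$ is within $2\delta_1$ of $Y$. Then
  $\sum_Ym_Y=O(M)$, and $A\le m_Y$ if $p$ has the cell $Y$. So the number of choices of $p$ with fewer than
  $\rho^{1.1}A$ mates is at most $\sum_Y(4/\rho)\rho^{1.1}m_Y=O(\rho^{0.1}M)$. We may assume that $p$ has at least
  $\rho^{1.1}A$ mates.

  \smallskip
  (ii) \textit{Few of them are extremely close to $p$.} Assume that $\sigma\ge1/d$ and that Lemma~\ref{lemma_support}
  holds with $\theta=\rho^2$. Let $x\ne\pm p$ be counted by $A$, and write $x=\sum_{i\le d-2}\alpha_i\xi_i+e$ with
  $e\perp H_2$. Then $|e|\le\delta_1\sqrt d$. By Lemma~\ref{lemma_support}, at most $\rho^2d$ indices $i$ have
  $|\alpha_i|\le s_0d^{3/2}$, since dropping these terms changes $x$ by an exponentially small vector. If
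  $\angle(x,p)\le s_0$, then $\dist(x,H_4+\R p)\le s_0\sqrt d$, so the index of $q$ is one of them.

  The two assumptions and the set counted by $A$ are invariant under permutations of $\xi_1,\dots,\xi_{d-3}$. Hence the
  vertices $x\ne\pm p$ with $\angle(x,p)\le s_0$ form an expected proportion at most $2\rho^2$ of this set. By Markov's
  inequality we may assume that their proportion is at most $\rho^{1.1}/4$. Since also $2\le\rho^{1.1}A/4$, at least
  $\rho^{1.1}A/2\ge\rho^{1.1}U(\delta)/4$ mates satisfy $s_0<\angle(x,p)\le2\rho$.

  \smallskip
  (iii) \textit{Close pairs force growth.} The sum of $s^{1.1}$ over the powers of two $s\le4\rho$ is $O(\rho^{1.1})$.
  So for some power of two $s\in[s_0,4\rho]$, at least $cs^{1.1}U(\delta)$ vertices $x$ satisfy
  \begin{equation}
    s/2<\angle(x,p)\le s\qquad\text{and}\qquad\dist(\hat x,\lin(p,q))\le\delta_1 .
    \label{eq_mates}
  \end{equation}
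  Let $\mathcal F_s$ be the event that this holds for a given $s$ while (\ref{eq_growth}) fails. On $\mathcal F_s$,
  $$
    1\le Cs^{-2.8}\sum_{x\text{ with }(\ref{eq_mates})}\frac1{U(\delta s^{-1.1})} .
  $$
  Now fix $H_4$, $p$ and $x$, and let $D$ be the set of those $q$ for which (\ref{eq_mates}) holds. By (\ref{eq_sine}),
  $\angle_p(x,q)\le2\delta_1/s$ for $q\in D$. So any $q,q^*\in D$ satisfy
  $\angle_p(q^*,q)\le4\delta_1/s\le\delta s^{-1.1}$, because $s\le4\rho$ and $\rho$ is small. Thus
  $U(\delta s^{-1.1})\ge|D|$ for each choice $q\in D$, and the sum of $1/U(\delta s^{-1.1})$ over $q\in D$ is at most $1$.
  Averaging and using (\ref{eq_pairs}), we get
  $$
    \Pr(\mathcal F_s)\le Cs^{-2.8}M^{-2}\,\Ex\,\#\{(p,x):\angle(x,p)\le s\}\le Cs^{0.1}.
  $$
  Summation over $s$ proves the claim.

  \smallskip
  Put $U_i=U(2^iM^{-0.9})$. A vertex counted by $U(\delta)$ is within $\delta\sqrt d$ of $H_2$, so
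  $\Ex\,U(\delta)\le Cd\delta M$ for $\delta\ge M^{-0.9}$ by (R2). Hence whp
  \begin{equation}
    U_i\le d^3\,2^{i+0.1d}\qquad(0\le i\le d).
    \label{eq_linear}
  \end{equation}
  Call $i\le d/2$ \textit{bad} if the conclusion of the claim fails for $\delta=2^iM^{-0.9}$. By Markov's inequality, with
  probability $1-O(\rho^{0.1})-o(1)$ there are at most $0.05d$ bad indices. Suppose that in addition
  $U_0\ge\rho^{-2}$. Start at $i=0$. From a bad index move to $i+1$. From any other index move to $i+j$, where
  $j=\lceil1.1\log_2(1/s)\rceil$ with $s$ from (\ref{eq_growth}); then $U_{i+j}\ge2^{1.5j}U_i$, as $\rho$ is small. We arrive at
  an index $d/2<i\le d$ with $U_i\ge2^{1.5(i-0.05d)}$, which contradicts (\ref{eq_linear}). Therefore
  $\Pr(U_0\ge\rho^{-2})=O(\rho^{0.1})+o(1)$. Since $\rho$ is arbitrarily small, the lemma follows.
\end{proof}

We can now pass from the scale $M^{-0.95}$, where (R2) applies, to the scale $1/M$. To this end we compare thin and thick
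strips in mean square. This idea goes back to Roth's work on Heilbronn's triangle problem \cite{Rot} and is known as the
high--low method, see \cite{GSW,CPZ}.

\begin{theorem}
  \label{thm_slab}
  Whp at most $d^{0.9}$ vertices other than $\pm\xi_1,\dots,\pm\xi_{d-1}$ lie within distance $d^{-6}2^{-d}$ of
  $H_1=\lin(\xi_1,\dots,\xi_{d-1})$.
\end{theorem}
\begin{proof}
  Now put $p=\xi_{d-2}$ and $q=\xi_{d-1}$, and let $\hat x$ and $\angle$ refer to the projections $x'$ onto the
  three-dimensional space $H_3^\perp$. The normal $v$ lies in this space. Put
  $$
    \Lambda=d^{0.05},\qquad r=d^{0.8},\qquad\delta=d^{0.2}/M,\qquad\eta=M^{-0.95}.
  $$
  Call a vertex $x$ \textit{regular} if $0<|x'|\le\Lambda$ and at most $\Lambda$ vertices $y\notin H_3$ have
  $\angle(x,y)\le M^{-0.9}$. This notion depends on $H_3$ only. By Lemma~\ref{lemma_cluster} and $\Ex|p'|^2=3$, whp $p$ and
  $q$ are regular. For a unit vector $u\in H_3^\perp$ let $G(u,\varepsilon)$ be the number of regular $x$ with
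  $|u^{\top}\hat x|\le\varepsilon$.

  \smallskip
  (i) \textit{A mean square estimate.} Let $\psi=\mathbf 1_{[-\delta,\delta]}-\frac\delta\eta\mathbf 1_{[-\eta,\eta]}$, so
  that $\int\psi=0$, and put
  $$
    F(u)=G(u,\delta)-\frac\delta\eta\,G(u,\eta)=\sum_{x\text{ regular}}\psi(u^{\top}\hat x).
  $$
  Let $du$ be the uniform probability measure on the unit sphere of $H_3^\perp$, and let
  $\kappa(x,y)=\int\psi(u^{\top}\hat x)\psi(u^{\top}\hat y)\,du$. As $u^{\top}\hat x$ is uniform on $[-1,1]$, we always
  have $|\kappa(x,y)|\le2\delta$.

  Suppose $s=\angle(x,y)>M^{-0.9}$. The projection $z$ of $u$ onto $\lin(\hat x,\hat y)$ has density
  $(2\pi)^{-1}(1-|z|^2)^{-1/2}$. Hence on $[-\eta,\eta]^2$ the pair $(u^{\top}\hat x,u^{\top}\hat y)$ has density
  $(2\pi s)^{-1}(1+O(\eta^2/s^2))$. The constant term contributes nothing, so $|\kappa(x,y)|\le C\delta^2\eta^2/s^3$.
  By (R2), for $s\ge M^{-0.9}$ the expected number of pairs with $\angle(x,y)\le s$ is at most $CdsM^2$. Summing over dyadic
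  ranges of $s$, we obtain
  \begin{equation}
    \Ex\int F(u)^2\,du\le2\delta M\Lambda+Cd\,\delta^2\eta^2M^{3.8}\le3d^{0.25}.
    \label{eq_mean_square}
  \end{equation}

  (ii) \textit{Whp $G(v,\delta/2)<r$.} A vertex counted by $G(v,2\eta)$ is within $2\eta\Lambda$ of $H_1$. By (R2), the
  expectation of $\frac\delta\eta G(v,2\eta)$ is at most $C\delta M\Lambda\sqrt d=Cd^{0.75}$. So whp
  $\frac\delta\eta G(v,2\eta)\le r/2$.

  Given $H_3$, call a pair $(p,q)$ of regular vertices \textit{rich} if this inequality holds and $G(v,\delta/2)\ge r$.
  For a rich pair and a unit vector $u$ with $|u-v|\le\delta/2$ we have $G(u,\delta)\ge r$ and $G(u,\eta)\le G(v,2\eta)$,
  whence $G(u,\delta)\le2F(u)$. Moreover, $p$ and $q$ are both counted by $G(u,\delta)$. So a given $u$ arises from at most
  $4F(u)^2$ rich pairs, while every rich pair gives a set of $u$ of measure $\delta^2/16$. By (\ref{eq_mean_square}), the
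  probability of a rich pair is $O(d^{0.25}/(\delta M)^2)=o(1)$.

  \smallskip
  (iii) \textit{All vertices outside $H_3$.} Let $V$ be the number of vertices $x\notin H_3$ with $|v^{\top}\hat x|\le1/M$.
  Let $\mathcal E$ be the event that $p$ and $q$ are regular, $\angle(p,q)\ge2/\Lambda$, and $G(v,\delta/2)<r$. It holds
  whp, since whp $|q'|\le\Lambda^{1/2}$ and, by (R1), $\dist(q,H_2)\ge2\Lambda^{-1/2}$. On $\mathcal E$, every $x\notin H_3$
  has $\angle(x,p)\ge1/\Lambda$ or $\angle(x,q)\ge1/\Lambda$.

  Fix $H_3$, $p$ and $x$ with $\angle(x,p)\ge1/\Lambda$. Let $D$ be the set of those $q$ for which $\mathcal E$ holds and $x$ is
  counted by $V$. By (\ref{eq_sine}), any $q,q^*\in D$ satisfy $\angle_p(q^*,q)\le2\Lambda/M\le\delta/2$. So for any choice
  $q\in D$, all of $D$ is counted by $G(v,\delta/2)$, and $|D|<r$. The same holds with $p$ and $q$ exchanged. Thus
  $\Ex(V\mathbf 1_{\mathcal E})\le2r$, and whp $V\le d^{0.85}$.

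  \smallskip
  (iv) \textit{Euclidean distances.} Let $K$ be the set of vertices in the statement. For $x\in K$ write
  $x=\sum_{i<d}\alpha_i\xi_i+(v^{\top}x)v$. Fix $\theta>0$. By Lemma~\ref{lemma_support}, whp every $x\in K$ has
  $|\alpha_i|<d^{-5}$ for at most $\theta d$ indices. By the symmetry of the rows and Markov's inequality, with probability
  $1-O(\theta)-o(1)$ at least half of the $x\in K$ have $|\alpha_{d-1}|\ge d^{-5}$. If $\sigma\ge1/d$, such a vertex has
  $|x'|\ge\dist(x,H_2)\ge d^{-6}$, and so it is counted by $V$. As $\theta$ is arbitrary, whp $|K|\le2V\le d^{0.9}$.
\end{proof}

\section{Enumeration of the chambers with small weight}
\label{sec_weights}

The regions of an arrangement are classically counted by their lowest points. We apply this device after moving all walls
inwards, so that only chambers containing a ball of a given size are counted. Shrinking the cells in this way is familiar
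from the study of inscribed circles in random line tessellations, cf.\ \cite{Mil}.

A \textit{basis} is a set $X=\{\pm x_1,\dots,\pm x_n\}$, where $x_1,\dots,x_n$ are linearly independent vertices. There are
$(1-o(1))B$ bases, and $\xi_1,\dots,\xi_n$, when independent, give a uniformly distributed one. Let $v(X)$ be a unit normal
of $\lin X$.

Fix a unit vector $g$ that lies in the span of no basis and is orthogonal to no $v(X)$, such that $|g^{\top}v(X)|\ge1/d$ for
all but $o(B)$ bases. A random unit vector has these properties whp. Fix also a vector $h$ that is not in the span of $g$
and any $n-1$ vertices. For a basis $X$ we can write $h=a_0g+\sum_{i=1}^na_ix_i$ uniquely, and $a_1,\dots,a_n\ne0$.

\begin{defi}
  For $t>0$ let $w_t(X)$ be the solution of
  $$
    g^{\top}w=1,\qquad x_i^{\top}w=t\operatorname{sign}(a_i)\quad(1\le i\le n).
  $$
  A vertex $x\notin X$ \emph{covers} $X$ if $|x^{\top}w_t(X)|\le t$. The basis $X$ is \emph{free} if no vertex covers it.
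\end{defi}

For a chamber $\Gamma$ put $\Gamma_t=\{w\in\Gamma: g^{\top}w=1,\ |x^{\top}w|\ge t\text{ for all vertices }x\}$.

\begin{lemma}
  \label{lemma_free}
  For different free bases $X$, the points $w_t(X)$ lie in different chambers.
\end{lemma}
\begin{proof}
  If $X$ is free, then $w_t(X)\in\Gamma_t$ for some chamber $\Gamma$. On $\Gamma_t$ we have
  $h^{\top}w=a_0+\sum_i|a_i|\,|x_i^{\top}w|$, so $w_t(X)$ is the unique minimizer of $h^{\top}w$ on $\Gamma_t$. Thus $\Gamma$
  determines $w_t(X)$, and $X$ is the set of vertices with $|x^{\top}w_t(X)|=t$.
\end{proof}

Theorem~\ref{thm_slab} still allows $d^{0.9}$ vertices near the span of a basis. The following lemma gains a factor of
order $d$, which makes them harmless.

\begin{lemma}
  \label{lemma_two}
  Let $Z=\{\pm x_1,\dots,\pm x_d\}$ consist of $d$ pairs of vertices. There are at most two indices $j$ such that
  $Z\setminus\{\pm x_j\}$ is a basis and is covered by $x_j$.
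\end{lemma}
\begin{proof}
  Let $J$ be the set of $j$ for which $X_j=Z\setminus\{\pm x_j\}$ is a basis, and assume $J\ne\emptyset$. There is a
  non-trivial relation $\sum_i\beta_ix_i=\beta_0g$, and $\beta_j\ne0$ for $j\in J$. Write $h=b_0g+\sum_ib_ix_i$, and put
  $s_i=-b_i/\beta_i$ whenever $\beta_i\ne0$. For $j\in J$ and such an index $i\ne j$, the coefficient of $x_i$ in the
  representation of $h$ belonging to $X_j$ is $\beta_i(s_j-s_i)$. In particular $s_i\ne s_j$. Multiplying the relation by
  $w_t(X_j)$ gives
  $$
    \beta_j\,x_j^{\top}w_t(X_j)=\beta_0-tm_j,\qquad\text{where }
    m_j=\sum_{i\ne j,\ \beta_i\ne0}|\beta_i|\operatorname{sign}(s_j-s_i).
  $$
  So $x_j$ covers $X_j$ iff $\beta_0/t\in[m_j-|\beta_j|,m_j+|\beta_j|]$. For $j,k\in J$ with $s_j<s_k$ we have
  $m_k-m_j\ge|\beta_j|+|\beta_k|$. Hence these intervals have positive lengths and disjoint interiors, and at most two of
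  them contain $\beta_0/t$.
\end{proof}

\begin{theorem}
  \label{thm_weights}
  We have $T_n=(2+o(1))\binom{2^n}{n}$. All but $o(T_n)$ threshold functions of $n$ variables have weight between
  $2^{n-2}$ and $n^{18}2^n$.
\end{theorem}
\begin{proof}
  Let $t=d^{-15}/M$. Call a basis $X=\{\pm x_1,\dots,\pm x_n\}$ with normal $v=v(X)$ \textit{good} if
  \begin{itemize}
  \item $|g^{\top}v|\ge1/d$, and the $n$ singular values of the matrix with rows $x_i$ are at least $1/d$,
  \item no vertex outside $X$ is within $d^{-3}$ of the span of at most $d/2$ of the $x_i$, and
  \item at most $d^{0.9}$ vertices outside $X$ are within $d^9t$ of $\lin X$.
  \end{itemize}
  By the choice of $g$, (R2), Lemma~\ref{lemma_support} and Theorem~\ref{thm_slab}, there are $(1-o(1))B$ good bases. For a
  good basis write $w_t(X)=u+\lambda v$ with $u\perp v$. Then $|u|\le d^{3/2}t$, and $g^{\top}w_t(X)=1$ gives
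  $\frac12\le|\lambda|\le2d$. In particular $|w_t(X)|\le3d$.

  We show that almost all good bases are free. Call a basis \textit{poor} if at most $d^{0.9}+2$ vertices outside it are
  within $4d^7t$ of its span. Let $X$ be good and covered by $x$, and put $Z=X\cup\{\pm x\}$. Then
  $$
    |v^{\top}x|\le2\,(t+\sqrt d\,|u|)\le4d^2t .
  $$
  Write $x=\sum_i\alpha_ix_i+(v^{\top}x)v$. At least $d/2$ indices have $|\alpha_i|\ge d^{-5}$, by the second property. For
  such an index, $X'=Z\setminus\{\pm x_i\}$ is a basis and $\dist(x_i,\lin X')\le4d^7t$. Its normal $v'$ is orthogonal to the
  other $x_k$, so the first property gives $\dist(v',\R v)\le4d^8t$. With the right sign, $|v'-v|\le8d^8t$. Hence every
  vertex within $4d^7t$ of $\lin X'$ is within $d^9t$ of $\lin X$, and $X'$ is poor by the third property.

  Thus $Z$ arises in at least $d/2$ ways from a poor basis by adding a pair of vertices within $4d^7t$ of its span. So there
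  are at most $2(d^{0.9}+2)B/d$ such sets $Z$. By Lemma~\ref{lemma_two}, only $O(d^{-0.1})B$ good bases are not free.

  By Lemma~\ref{lemma_free}, the good free bases give $(1-o(1))B$ different chambers. By (\ref{eq_subspace}), all but
  $o(B)$ of them lie in the half-space $g^{\top}w>0$. Together with their negatives we obtain $(2-o(1))B$ chambers, each
  containing a vector $w$ with
  $$
    |w|\le3d\qquad\text{and}\qquad|x^{\top}w|\ge t\quad\text{for all vertices }x.
  $$
  In view of (\ref{eq_upper}), these are almost all chambers, and $T_n=(2+o(1))B$. Round each coordinate of $(d/t)w$ to a
  nearest integer. This changes the product with a vertex by at most $d/2$, so the result lies in the same chamber. Its
  $1$-norm is at most $3d^{17.5}M+d\le n^{18}2^n$.

  Finally, the number of integer vectors with $\Vert w\Vert_1\le2^{n-2}$ is at most
  $$
    2^d\binom{2^{n-2}+d}{d}=(1+o(1))\frac{2^{n^2-1}}{(n+1)!}=o(B),
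  $$
  because $B\sim2^{n^2}/n!$. This gives the lower bound.
\end{proof}

\section{Bounds for $L_{\min}$ and $\Delta_p$ of a typical class}
\label{sec_bounds}

\begin{defi}
  A chamber is \emph{ordinary} if its orbit is full, it does not meet the hyperplane $w_0=0$, and it contains a vector $w$
  with $\Vert w\Vert_\infty\le C_0\Vert w\Vert_1/\sqrt n$. Here $C_0$ is a sufficiently large absolute constant.
\end{defi}

This property is invariant under $W$ and under changing the sign of $w_0$, so we may speak of ordinary orbits.

\begin{lemma}
  \label{lemma_ordinary}
  There are $(2+o(1))B/|W|$ orbits, and all but a proportion $e^{-cn}$ of them are ordinary. Every ordinary orbit contains
  exactly one class. This class has an instance with
  \begin{equation}
    l_n=O(S/\sqrt n)\qquad\text{and}\qquad L=S/2+O(S/\sqrt n),
    \label{eq_balanced}
  \end{equation}
  and it satisfies $z_D\in\{2,3\}$.
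\end{lemma}
\begin{proof}
  By (\ref{eq_subspace}), only $O(n/N)B$ chambers meet $w_0=0$ or $g^{\top}w=0$. Let $\Gamma$ be a chamber in the half-space
  $g^{\top}w>0$. Its extreme rays are spanned by normals of bases, and none of these is orthogonal to $g$. Fix $t>0$ so small
  that, for all such chambers, $\Gamma_t$ is a non-empty polytope. By linear programming duality and the choice of $h$, the
  minimum of $h^{\top}w$ on $\Gamma_t$ is attained at $w_t(X)$ for some basis $X$. This basis determines $\Gamma$. For small
  $t$, the point $w_t(X)$ is as close as we like to $v(X)/g^{\top}v(X)$. By (R3), all but $e^{-cn}B$ of these chambers and their
  negatives therefore contain a vector as required. The first assertion now follows from Lemma~\ref{lemma_orbits} and
  Theorem~\ref{thm_weights}.

  A chamber that meets a hyperplane $w_i=0$ or $w_i=\pm w_j$, where $i,j\ge1$, is fixed by the corresponding reflection. So an
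  ordinary orbit contains a chamber on which $0<w_1<\dots<w_n$ holds throughout. Now (\ref{eq_instance}) gives
  (\ref{eq_balanced}), and in particular $l_n\le L$. Uniqueness follows from Lemma~\ref{lemma_orbits}. As $L<S$, we have
  $z_D\ge2$. If the pieces are cut one after the other, then every roll except the last is filled to at least
  $L-l_n\ge S/3$. Hence $z_D\le3$.
\end{proof}

\begin{theorem}
  \label{thm_classes}
  We have
  $$
    |\PP_n^p|=(2+o(1))\,\frac{2^{n^2-n}}{(n!)^2},
  $$
  and all but $o(|\PP_n^p|)$ classes $P$ satisfy $2^{n-4}\le L_{\min}(P)\le n^{18}2^n$.
\end{theorem}
\begin{proof}
  The formula follows from Lemmas~\ref{lemma_orbits} and \ref{lemma_ordinary}. The weight is constant on orbits. By
  Theorem~\ref{thm_weights}, the chamber of almost every ordinary class contains an integer vector $w$ with
  $\Vert w\Vert_1\le n^{18}2^n$. Rounding $L$ down in (\ref{eq_instance}) gives an integer instance in this class and proves the
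  upper bound.

  Every instance in an ordinary class has distinct lengths, and it has $S\le3L$ because $z_D\le3$. The number of such integer
  instances with $L\le L_0=2^{n-4}$ is at most
  $$
    \frac{L_0}{n!}\binom{3L_0}{n}\le\Big(\frac34\Big)^n\frac{2^{n^2-n}}{(n!)^2}.
  $$
  This proves the lower bound.
\end{proof}

\begin{theorem}
  \label{thm_gap}
  Apart from a proportion at most $e^{-cn}$, the classes in $\PP_n^p$ split into two families of equal size:
  \begin{itemize}
  \item[(a)] classes with $z_D=2$ and $\Delta_p=O(n^{-1/2})$,
  \item[(b)] classes with $z_D=3$ and $1-O(n^{-1/2})\le\Delta_p<1$.
  \end{itemize}
  Every instance in a class of these two families has IRUP. On the other hand, for large $n$ a proportion at least $2^{-20n}$
  of the classes is not proper IRUP.
\end{theorem}
\begin{proof}
  On the chamber of an ordinary class the sign of $w_0$ is constant. Changing this sign is a bijection between the two kinds
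  of ordinary classes.

  Suppose $w_0>0$, and let $(w_0,l)$ lie in the chamber. Since $(0,l)$ does not, some $x\in\{-1,1\}^n$ has
  $|l^{\top}x|<w_0$. The complementary patterns belonging to $x$ and $-x$ are both feasible, so $z_D=2$. Every instance in the
  class then has $z_C^f\ge S/L>1$. If $w_0<0$, then every instance in the class has $z_C^f\ge S/L>2$, and so $z_D=3$. In both
  cases IRUP holds.

  Take an instance with (\ref{eq_balanced}) and lay its pieces around a circle of length $S$. The pieces contained in a
  uniformly random arc of length $L$ form a proper pattern, which contains piece $i$ with probability $(L-l_i)/S$. Hence
  $$
    S/L\le z_C^p\le S/(L-l_n),
  $$
  that is, $z_C^p=2+O(n^{-1/2})$. This proves (a) and (b).

  For the last assertion let $E_0=(k,L_0,l^0)$ be an integer instance with $\Delta_p(E_0)\ge1$. By \cite{KRSK} we can take
  $k=10$, and every such instance has $z_C^p>2$. Decreasing $L_0$, we may assume that some proper pattern $a^*$ has length
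  exactly $L_0$. Let $E'=(n-k,L',l')$ be any instance with $z_D=2$, scaled so that its total length is less than $1$. Let $E$
  consist of the pieces of both instances, with stock length $L_0+L'$.

  Since $L'<1$, the pieces of $E_0$ in a pattern of $E$ form a pattern of $E_0$, so $z_D(E)\ge z_D(E_0)$. Each of the two
  patterns in a solution of $E'$ can be attached to one unit of weight in a fractional solution of $E_0$, so
  $z_C^p(E)\le z_C^p(E_0)$. Thus $\Delta_p(E)\ge\Delta_p(E_0)$. The class of $E$ determines that of $E'$, because the patterns of
  $E'$ are exactly those that can be added to $a^*$. By (a) and Theorem~\ref{thm_classes}, we obtain at least
  $(\frac12-o(1))|\PP_{n-k}^p|\ge2^{-2kn}|\PP_n^p|$ classes.
\end{proof}

The proper gap is unbounded \cite{OAI,Rip}, so the last construction can be started from an instance with any prescribed
lower bound on the gap.

\begin{cor}
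  For every fixed $\delta\ge1$, the proportion of classes with $\Delta_p\ge\delta$ is $e^{-\Theta(n)}$, where the implied
  constants may depend on $\delta$.
\end{cor}

We remark that the orbits, apart from those of the two constant functions, are the isomorphism classes of weighted simple
games on $n$ voters. So these games are also counted by the formula in Theorem~\ref{thm_classes}, and almost all of them have
integer weights with sum at most $n^{18}2^n$. The Nakamura number of the game with weights $l$ and quota $S-L>0$ equals $z_D$,
cf.\ \cite{FK}. It is therefore $2$ or $3$ for asymptotically half of the games each.

\section{Conclusion}
\label{sec_conclusion}

We have described a uniformly chosen equivalence class of the 1CSP for large $n$. It needs two or three rolls, its proper
relaxation is close to $2$, and its smallest integer stock length is $2^n$ up to a polynomial factor. Classes without the
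proper IRUP are exponentially rare, although half of all classes come within $O(n^{-1/2})$ of violating it. These statements
concern the uniform distribution on classes, which is what an exhaustive enumeration meets. They say nothing about instances
with independently drawn lengths, or about the largest possible gap.

For threshold functions, and for weighted simple games, we have shown that the weights of size $n^{(1/2+o(1))n}$ found in
\cite{Has,AV} are needed for a vanishing proportion only. Our proof gives no explicit rate for this proportion, and we have
not optimized the exponent $18$. The exact order of the typical weight remains open. So does the exponential rate at which
the proportion of proper non-IRUP classes tends to zero.

\end{document}
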